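# Event-Wise Adaptation with Guarantees: Multi-Stage Covering on Scenario Trees and over Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

Event-wise affine adaptation makes multi-stage distributionally robust optimization tractable, at some loss of optimality. We determine this loss for covering problems, in which recourse decisions, costs and recourse coefficients are nonnegative and each constraint has its own uncertain demand. We assume that the ambiguity set has compact product supports and restricts generalized moments of individual demands, conditionally on events observed by the time those demands are revealed. If each demand can be covered by at least one and at most $\Delta$ decisions of its own stage, the worst-case ratio to the fully adaptive optimum is $(1+o(1))\ln\Delta/\ln\ln\Delta$. The ratio does not depend on the horizon, the scenario tree or the dimension, and improving its order is NP-hard.

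We then consider type-$p$ Wasserstein balls around sample paths in a box, under the $\ell_q$ norm with $1\le p\le q<\infty$. For any horizon, we represent the ball by an ambiguity set of the above kind, up to a factor $O(q)$ in the radius. The number of scenarios is quasi-polynomial in the sample size, the dimension and the ratio of diameter to radius, and no polynomial number suffices. For fixed $p$ and $q$, this gives an $O(\log\Delta/\log\log\Delta)$-approximation of quasi-polynomial size for multi-stage Wasserstein covering problems.

*Key words:* distributionally robust optimization, multi-stage optimization, decision rules, Wasserstein metric, approximation algorithms.

---

## 1. Introduction

Multi-stage optimization under uncertainty is usually made finite in one of two ways. Stochastic programming restricts the uncertainty to a scenario tree, and robust optimization restricts decisions to affine functions of the uncertainty. The *robust stochastic optimization* (RSO) model of Chen, Sim and Xiong (2020) combines the two. Its recourse decisions depend freely on discrete events and affinely on continuous variables, including the auxiliary variables that describe the ambiguity set.

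That work leaves two questions. The first is how much this *event-wise affine adaptation* loses against unrestricted policies. Apart from exactness for a single epigraph variable, the evidence given is numerical. The second is whether it can handle multi-stage problems over Wasserstein balls, which the authors suggest as a prospect. The obstacle is that a scenario in their representation of the ball is the index of the sample from which mass was transported. This index cannot be observed, and an early decision that depends on it anticipates the future.

Known results for lifted affine rules mostly concern exactness under special conditions (Bertsimas et al. 2019, Georghiou et al. 2021), a posteriori certificates (Qi and Yang 2026), or asymptotic optimality in two stages (Bertsimas et al. 2022). A priori ratios come mainly from robust optimization. For two-stage covering with $I$ demands, affine rules can lose a factor of about $\sqrt I$ (Bertsimas and Goyal 2012). For budget uncertainty sets they lose $O(\log J/\log\log J)$, where $J$ is the number of recourse variables (El Housni and Goyal 2021; see also El Housni et al. 2021). This matches a hardness result of Feige et al. (2007). For many stages, Thomä et al. (2022) allow more general constraints than we do and obtain ratios polynomial in $I$. Gupta et al. (2013) obtain a horizon-free logarithmic ratio for set cover when a set of possible demands shrinks over time. These models carry no distributional information. Linhares and Swamy (2019) give approximation algorithms for distributionally robust discrete problems with two stages.

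For Wasserstein balls, Hanasusanto and Kuhn (2018) treat two-stage problems by copositive programming. Multi-stage work has largely changed the ambiguity set, either to the type-$\infty$ ball (Bertsimas et al. 2023) or to a ball in the nested distance (Gao et al. 2024). For ordinary balls of finite type, we know of no earlier method that combines a horizon-free approximation ratio with a size subexponential in the horizon.

We answer both questions for covering problems.

- Theorems 1 and 2 determine the worst-case ratio of event-wise affine adaptation, including its leading constant, for the *adapted* ambiguity sets defined in Section 2. The ratio depends only on the number $\Delta$ of last-minute ways to cover a single demand. Unless P = NP, no polynomial-time method has a ratio of smaller order.
- Theorems 3 and 4 show that quasi-polynomially many observable scenarios are sufficient, and in general necessary, to represent an $\ell_q$ Wasserstein ball on a box by an adapted set with constant inflation of the radius. These two results do not depend on the optimization problem.
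- Theorem 5 combines the two parts into a guarantee for multi-stage Wasserstein covering problems.

Several ingredients are borrowed. Rules that buy a base cover and then top up each demand separately, analyzed by randomized rounding of a dual solution, come from two-stage robust covering (Gupta et al. 2014, El Housni and Goyal 2021, El Housni et al. 2021). Grandoni et al. (2013) use related ideas for independent random demands. Our rounding differs in that it produces a distribution inside the ambiguity set, together with multipliers that lose nothing from one stage to the next. Our hardness proof adapts the reduction of Feige et al. (2007) to bounded $\Delta$. Our observable events are generated by a weighted majority algorithm (Littlestone and Warmuth 1994) that updates only after large errors, as in Hardt and Rothblum (2010).

**Notations.** We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. The $i$-th unit vector is $\boldsymbol e_i$, and $\boldsymbol 1_U$ is the indicator vector of a set $U$. Random variables carry a tilde.

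## 2. Framework for Multi-Stage Covering

There are stages $0,1,\dots,T$, so $T=1$ gives a two-stage problem. A scenario tree is a sequence of partitions $\mathcal C_0=\{[S]\},\mathcal C_1,\dots,\mathcal C_T$ of the scenario set $[S]$, each refining the previous one. A function of the scenario is *known at stage $t$* if it is constant on each event of $\mathcal C_t$.

Each demand $i\in[I]$ has a stage $t_i\in[T]$ and a random block $\tilde{\boldsymbol z}_i=(\tilde u_i,\tilde{\boldsymbol v}_i)$, made up of a primary variable and auxiliary variables. Each recourse decision $j\in[J]$ has a stage $\sigma_j\in\{0,\dots,T\}$. The vector $\boldsymbol w\in\mathcal W$ collects the decisions that do not react to continuous variables. The set $\mathcal W$ is arbitrary and may impose integrality. We consider

$$
\begin{array}{rll}
\inf & \displaystyle\sup_{\mathbb P\in\mathcal F}\ \mathbb E_{\mathbb P}\big[f(\boldsymbol w,\tilde s)+\boldsymbol c^\top(\tilde s)\boldsymbol y(\tilde s,\tilde{\boldsymbol z})\big]\\[1mm]
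\text{s.t.} & \displaystyle\sum_{j\in[J]}B_{ij}(s)\,y_j(s,\boldsymbol z)\ge d_i(\boldsymbol w,s,\boldsymbol z_i) & \forall \boldsymbol z\in\mathcal Z(s),\ s\in[S],\ i\in[I]\\
&\boldsymbol y(s,\boldsymbol z)\ge\boldsymbol 0 & \forall \boldsymbol z\in\mathcal Z(s),\ s\in[S]\\
&\boldsymbol w\in\mathcal W.
\end{array}\tag{1}
$$

Here $f\ge0$, and the residual demand $d_i$ is affine in $\boldsymbol z_i$ with coefficients known at stage $t_i$. No sign condition is placed on $d_i$.

A policy is *fully adaptive* if each $y_j$ is a Borel function of the current event in $\mathcal C_{\sigma_j}$ and of the blocks with $t_i\le\sigma_j$. It is *event-wise affine* if, in addition, it is affine in those blocks on each event. We denote the corresponding values of (1) by $V^\star$ and $V^{\rm A}$.

**Assumption 1 (Covering recourse).** The cost $c_j(s)$ is nonnegative and known at stage $\sigma_j$. The coefficient $B_{ij}(s)$ is nonnegative, known at stage $t_i$, and zero if $\sigma_j>t_i$. For all $i$ and $s$, the set
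$$\mathcal J_i(s)=\{j\in[J]\mid \sigma_j=t_i,\ B_{ij}(s)>0\}$$
has at least one and at most $\Delta$ elements.

Decisions of earlier stages do not count towards $\Delta$, and one decision may cover any number of present and future demands. Capacity expansion, leasing and shift scheduling with shortage penalties have this form. Recourse that divides a common stock among several demands does not.

**Definition 1.** A nonempty ambiguity set $\mathcal F$ is *adapted* if
$$
\mathcal F=\Big\{\mathbb P\ \Big|\ \mathbb P[\tilde{\boldsymbol z}\in\mathcal Z(\tilde s)]=1,\ \ (\boldsymbol\nu(\mathbb P),\boldsymbol\mu(\mathbb P))\in\mathcal Q\Big\},\qquad \mathcal Z(s)=\prod_{i\in[I]}\mathcal Z_i(s).\tag{2}
$$
Here each $\mathcal Z_i(s)$ is nonempty, compact, convex and known at stage $t_i$, the set $\mathcal Q$ is closed and convex, and
$$
\nu_s(\mathbb P)=\mathbb P[\tilde s=s],\qquad \boldsymbol\mu_{i\mathcal E}(\mathbb P)=\mathbb E_{\mathbb P}\big[\tilde{\boldsymbol z}_i\,\mathbb I[\tilde s\in\mathcal E]\big]\quad\forall\, \mathcal E\in\mathcal C_{t_i},\ i\in[I].
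$$

Compared with the event-wise sets of Chen et al. (2020), supports must be compact products over demands, and conditions on a demand may refer only to events observed by its stage. The set $\mathcal Q$ may couple all demands, stages and scenario probabilities, and probabilities may vanish. No independence is assumed.

## 3. Performance of Event-Wise Affine Adaptation

Let $\kappa\ge e$ be the solution of $(\kappa/e)^\kappa=\Delta$, and define
$$\rho(\Delta)=\kappa+2.2.$$
Then $\rho(\Delta)=(1+o(1))\ln\Delta/\ln\ln\Delta$ as $\Delta\to\infty$. For $\Delta=10$, $10^3$ and $10^6$, it is below $7$, $10$ and $13$, respectively.

**Theorem 1.** *Suppose that Assumption 1 holds and $\mathcal F$ is adapted. Then*
$$V^\star\le V^{\rm A}\le\rho(\Delta)\,V^\star .$$
*More precisely, for each $\boldsymbol w\in\mathcal W$ there is a finitely supported $\mathbb P^\circ\in\mathcal F$ such that every fully adaptive $\boldsymbol y$ that is feasible with $\boldsymbol w$ satisfies*
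$$
\inf_{\boldsymbol y'}\ \sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\big[f+\boldsymbol c^\top\boldsymbol y'\big]\ \le\ \mathbb E_{\mathbb P^\circ}\big[f+\rho(\Delta)\,\boldsymbol c^\top\boldsymbol y\big],\tag{3}
$$
*where $\boldsymbol y'$ ranges over the event-wise affine policies that are feasible with $\boldsymbol w$.*

The guarantee therefore holds even against a decision maker who knows the distribution, and it leaves $\boldsymbol w$ and its cost unchanged.

The proof uses simple rules. They buy an event-wise static cover and meet each remaining shortfall with its cheapest last-minute option. When $f$ and $d_i$ are affine in $\boldsymbol w$ and all sets are conic representable, optimizing over these rules is a classical robust optimization problem of size polynomial in $S$, $I$, $J$ and the descriptions of the sets.

The horizon does not enter for the following reason. In the dual problem, later demands affect an earlier decision only through a conditional expectation, which rounding does not increase. Only demands of the same stage produce random overloads, and each demand is exposed to at most $\Delta$ of these.

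The bound is already tight in two stages.

**Theorem 2.** *Consider problem (1) with $T=S=1$, $f=0$, unit costs, a zero-one matrix $\boldsymbol B$, demands $d_i=u_i$, and the ambiguity set of all distributions on $[0,1]^I$ with $\mathbb E[\sum_i\tilde u_i]\le\theta$.*

*(i) There are instances satisfying Assumption 1 on which every feasible rule of the form $\boldsymbol y^0+\sum_i\boldsymbol y^i(u_i)$, with arbitrary functions $\boldsymbol y^i$, has worst-case expected cost at least $(1-o(1))\frac{\ln\Delta}{\ln\ln\Delta}V^\star>0$.*

*(ii) There is a constant $c_0>0$ such that, for every sufficiently large fixed $\Delta$, approximating $V^\star$ within a factor $c_0\frac{\ln\Delta}{\ln\ln\Delta}$ is NP-hard.*

Part (i) shows that no choice of coordinate-wise auxiliary variables improves the leading constant. The next result shows that the timing condition in Definition 1 cannot be dropped.

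**Proposition 1.** *If $\mathcal Z_i(s)$ need not be known at stage $t_i$, then for every $\varepsilon>0$ it is NP-hard to approximate $V^\star$ within $S^{1-\varepsilon}$, even when $T=2$ and $\Delta=1$.*

*Proof.* Take a graph on $[S]$. The scenario has an arbitrary distribution and is revealed only at stage 2. For each nonadjacent pair $a<b$, stage 1 reveals a variable $u_{ab}$. Its support is $\{0\}$ in scenario $a$, $\{1\}$ in scenario $b$, and $[0,1]$ otherwise. It carries zero demand and has a dummy recourse decision. Each vertex $a$ has the stage-2 demand $\mathbb I[s=a]$, which can be covered by a stage-1 decision $y_a$ of cost $1$ or a stage-2 decision of cost $S$.

The scenarios compatible with an observed $\boldsymbol u$ form a clique. Covering all of them at stage 1 shows that $V^\star$ is at most the clique number. Conversely, every clique $U$ is compatible with some $\boldsymbol u$. At that $\boldsymbol u$, the worst scenario costs at least $\sum_{a\in U}y_a+S\max_{a\in U}(1-y_a)^+\ge|U|$. Hence $V^\star$ equals the clique number, which is NP-hard to approximate within $S^{1-\varepsilon}$ (Zuckerman 2007). □

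## 4. Observable Events for Wasserstein Ambiguity Sets

Suppose now that no scenario tree is given. The path $\tilde{\boldsymbol u}$ lies in a compact box $\mathcal U=\prod_{i\in[I]}\mathcal U_i$, and its coordinates are revealed at stages $t_1\le\dots\le t_I$. Let $\hat{\mathbb P}$ be the empirical distribution of sample paths $\hat{\boldsymbol u}_1,\dots,\hat{\boldsymbol u}_N\in\mathcal U$.

Fix $1\le p\le q<\infty$. Write $\|\cdot\|$ for the $\ell_q$ norm and $W_p$ for the associated type-$p$ Wasserstein metric. For $\theta>0$, let
$$
\mathcal G(\theta)=\{\mathbb P\text{ on }\mathcal U\mid W_p(\mathbb P,\hat{\mathbb P})\le\theta\},\qquad D=\max\{2,\ \operatorname{diam}(\mathcal U)/\theta\}.
$$

**Definition 2.** An *observable representation* of $\mathcal G(\theta)$ with *inflation* $C$ consists of a scenario tree, an adapted set $\mathcal F$ whose supports satisfy $u_i\in\mathcal U_i$, and a Borel map $\boldsymbol u\mapsto(s(\boldsymbol u),\boldsymbol v(\boldsymbol u))$ on $\mathcal U$, with three properties.

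- **(a)** We have $(u_i,\boldsymbol v_i(\boldsymbol u))\in\mathcal Z_i(s(\boldsymbol u))$ for all $i$ and $\boldsymbol u$. The coordinates revealed by stage $t$ determine the event of $\mathcal C_t$ containing $s(\boldsymbol u)$, and they determine $\boldsymbol v_i(\boldsymbol u)$ whenever $t_i\le t$.
- **(b)** If the law of $\tilde{\boldsymbol u}$ is in $\mathcal G(\theta)$, then the law of $(\tilde{\boldsymbol u},\boldsymbol v(\tilde{\boldsymbol u}),s(\tilde{\boldsymbol u}))$ is in $\mathcal F$.
- **(c)** The $\boldsymbol u$-marginal of every distribution in $\mathcal F$ is in $\mathcal G(C\theta)$.

Property (a) makes event-wise policies implementable. Property (b) makes their objective values valid upper bounds, and (c) limits the added conservatism.

The obvious candidate records the nearest sample at each stage and has $N^T$ scenarios. Far fewer are needed.

**Theorem 3.** *For every horizon $T$, the ball $\mathcal G(\theta)$ has an explicit observable representation with inflation $C=860(q+3)$, one auxiliary variable per coordinate, and*
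$$S\le(2IN)^{O(\log(2N)\,\log D)}$$
*scenarios, where the implied constant is absolute. For $T=1$, $O(N\log D)$ scenarios suffice.*

We have not optimized the constant. The construction predicts each coordinate by a weighted median of the samples. When the accumulated error exceeds a tolerance, it records the sample that has fitted best since the last record and lowers the weights of samples far from it. After each record, either the total weight falls by a constant factor or every sample has fitted poorly. In either case few records can occur before the tolerance may be doubled. The list of records serves as the scenario.

A superpolynomial number of scenarios cannot be avoided.

**Theorem 4.** *Let $C\ge1$, $N\ge2$ and $K\ge1$. There is a ball with $N$ samples, $I=N(K+1)$ coordinates and $D\le2N^2(17C)^{K+1}$ for which every observable representation with inflation $C$ has at least $N^K$ scenarios.*

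For fixed $C$ and $K=\lceil\log_2N\rceil$, both $I$ and $D$ are polynomial in $N$, while $S\ge N^{\log_2N}$.

## 5. Modeling Examples

### Multi-Stage Covering with Wasserstein Ambiguity Sets

Consider problem (1) with scenario-free data, demands $d_i(\boldsymbol w,u_i)$, and the ambiguity set $\mathcal G(\theta)$. Policies are arbitrary non-anticipative Borel functions of $\boldsymbol u\in\mathcal U$. Denote the optimal value by $V_W(\theta)$.

**Theorem 5.** *Suppose that Assumption 1 holds, $\mathcal U$ is a compact box, and $1\le p\le q<\infty$. Form the event-wise affine model over the representation of Theorem 3. Each feasible solution of this model defines a feasible non-anticipative policy whose worst-case expected cost over $\mathcal G(\theta)$ is at most the solution's objective value. The optimal value of the model satisfies*
$$V_W(\theta)\le V^{\rm A}\le\big(860(q+3)\big)^p\,\rho(\Delta)\,V_W(\theta).$$

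For fixed $p$ and $q$, the ratio is independent of $T$, $I$, $N$ and $\theta$. The ambiguity sets in Theorem 2 are Wasserstein balls with $p=q=N=1$. For $p=q=1$, therefore, no quasi-polynomial-time algorithm achieves a ratio of smaller order, unless all of NP can be solved in quasi-polynomial time.

### Multi-Stage Problems with Lipschitz Costs

The tree of Theorem 3 is also useful without covering structure. Consider
$$V_g(\theta)=\inf_{\boldsymbol y}\sup_{\mathbb P\in\mathcal G(\theta)}\mathbb E_{\mathbb P}[g(\boldsymbol y(\tilde{\boldsymbol u}),\tilde{\boldsymbol u})],$$
where $\boldsymbol y$ is non-anticipative with values in a fixed set $\mathcal Y$, and $g\ge0$ is Borel and $\Gamma$-Lipschitz in $\boldsymbol u$. Inventory control with holding and backlog costs is an example.

The proof of Theorem 3 attaches a path $\bar{\boldsymbol u}(s)$ to each scenario. Let $\mathcal P$ be the polytope of probability vectors $\boldsymbol\nu$ with $\sum_s\nu_s\delta_{\bar{\boldsymbol u}(s)}\in\mathcal G(860\theta)$.

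**Proposition 2.** *The infimum of $\max_{\boldsymbol\nu\in\mathcal P}\sum_s\nu_sg(\boldsymbol y(s),\bar{\boldsymbol u}(s))$ over event-wise static policies with values in $\mathcal Y$ is at most $V_g(860\theta)$. Any such policy, implemented as $\boldsymbol y(s(\boldsymbol u))$, has worst-case expected cost over $\mathcal G(\theta)$ at most its objective value plus $860\,\Gamma\theta$.*

This is a finite scenario-tree problem. It is convex when $\mathcal Y$ and $g(\cdot,\boldsymbol u)$ are convex.

### Two-Stage Problems and the Choice of Auxiliary Variables

Let $T=1$ and $p=q$. As in Chen et al. (2020), take one scenario of probability $1/N$ per sample. Use one auxiliary variable per coordinate, with
$$|u_i-\hat u_{si}|^p\le v_i\le\operatorname{diam}(\mathcal U)^p,\qquad \mathbb E\Big[\sum_i\tilde v_i\Big]\le\theta^p.$$
This set is adapted, and its $\boldsymbol u$-marginals form exactly $\mathcal G(\theta)$. The recourse problem can be solved after $\boldsymbol u$ is observed, so $V^\star=V_W(\theta)$. Theorem 1 then gives the ratio $\rho(\Delta)$ with no further constant.

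The original formulation has a single auxiliary variable $v\ge\|\boldsymbol u-\hat{\boldsymbol u}_s\|^p$. It describes the same ball but admits no such guarantee.

**Proposition 3.** *With a single auxiliary variable, the event-wise affine model can have optimal value at least $(\sqrt I-1)V_W(\theta)>0$, even when $\Delta=N=1$ and $p=q=2$.*

*Proof.* Let $\mathcal U=[0,1]^I$, $\hat{\boldsymbol u}_1=\boldsymbol0$ and $\theta=1$. Minimize $\sum_iy_i$ subject to $y_i\ge(u_i-\frac12)^+$. Since $(u_i-\frac12)^+\le u_i^2/2$, with equality at $0$ and $1$, we have $V_W(1)=\frac12$.

Put $\varepsilon=1/(1+\sqrt I)$. For each $i$,
$$(\varepsilon\boldsymbol1,1)=\varepsilon\,(\boldsymbol e_i,1)+(1-\varepsilon)\big((\boldsymbol1-\boldsymbol e_i)/\sqrt I,\ 1\big),$$
and both points on the right satisfy $v\ge\|\boldsymbol u\|^2$. A feasible affine rule therefore has $y_i(\varepsilon\boldsymbol1,1)\ge\varepsilon/2$. The point mass at $(\varepsilon\boldsymbol1,1)$ belongs to the lifted ambiguity set, so the model has value at least $I\varepsilon/2\ge(\sqrt I-1)/2$. □

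With one auxiliary variable per coordinate, the rule $y_i=v_i/2$ solves this instance exactly.

### Moments, Clusters and Conditional Value-at-Risk

Theorem 1 covers bounded demands with known means and bounded variances, absolute deviations or semi-variances at the nodes of any scenario tree. Scenario probabilities may range over a $\phi$-divergence ball. The two-layer K-means set of Chen et al. (2020) is adapted if its moments are coordinate-wise and its cells are replaced by boxes.

Risk aversion requires no new argument. The worst-case conditional value-at-risk at level $\varepsilon$ over $\mathcal F$ is the worst-case expectation over all $\mathbb P$ such that $\varepsilon\mathbb P+(1-\varepsilon)\mathbb P'\in\mathcal F$ for some $\mathbb P'$ on the same supports. This is a closed convex condition on $(\boldsymbol\nu(\mathbb P),\boldsymbol\mu(\mathbb P))$. The resulting set is again adapted, so the ratio $\rho(\Delta)$ holds at every risk level.

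## 6. Conclusion

For covering problems over adapted ambiguity sets, event-wise affine adaptation attains the best polynomial-time approximation ratio up to a constant factor, unless P = NP. Its guarantee is the same for every horizon and scenario tree. Wasserstein balls on boxes join this class, at a constant cost in the radius, once the unobservable sample index is replaced by a short observable record of prediction errors.

Theorem 1 does not cover cross-moments, general polyhedral supports or recourse matrices with negative entries. For the last of these, El Housni and Goyal (2021) show that affine rules can have an unbounded gap. The representation in Theorem 3 is too large for direct use. Theorem 4 rules out a polynomial-size observable representation, but it leaves open whether some other method attains the ratio of Theorem 5 in polynomial time.

## References

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3) 501–555.

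Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134**(2) 491–531.

Bertsimas, D., S. Shtern, B. Sturt. 2022. Two-stage sample robust optimization. *Operations Research* **70**(1) 624–640.

Bertsimas, D., S. Shtern, B. Sturt. 2023. A data-driven approach to multistage stochastic linear optimization. *Management Science* **69**(1) 51–74.

Bertsimas, D., M. Sim, M. Zhang. 2019. Adaptive distributionally robust optimization. *Management Science* **65**(2) 604–618.

Chen, Z., M. Sim, P. Xiong. 2020. Robust stochastic optimization made easy with RSOME. *Management Science* **66**(8) 3329–3339.

El Housni, O., A. Foussoul, V. Goyal. 2021. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* **46**(2) 674–711.

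Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4) 634–652.

Feige, U., K. Jain, M. Mahdian, V. Mirrokni. 2007. Robust combinatorial optimization with exponential scenarios. *Proceedings of IPCO*, 439–453.

Gao, R., R. Arora, Y. Huang. 2024. Data-driven multistage distributionally robust linear optimization with nested distance. arXiv:2407.16346.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2021. On the optimality of affine decision rules in robust and distributionally robust optimization. *Available at Optimization Online.*

Grandoni, F., A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski, M. Singh. 2013. Set covering with our eyes closed. *SIAM Journal on Computing* **42**(3) 808–830.

Gupta, A., V. Nagarajan, R. Ravi. 2014. Thresholded covering algorithms for robust and max–min optimization. *Mathematical Programming* **146** 583–615.

Gupta, A., V. Nagarajan, V. V. Vazirani. 2013. Thrifty algorithms for multistage robust optimization. arXiv:1302.5445.

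Hanasusanto, G. A., D. Kuhn. 2018. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research* **66**(3) 849–869.

Hardt, M., G. N. Rothblum. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. *Proceedings of FOCS*, 61–70.

Linhares, A., C. Swamy. 2019. Approximation algorithms for distributionally robust stochastic optimization with black-box distributions. arXiv:1904.07381.

Littlestone, N., M. K. Warmuth. 1994. The weighted majority algorithm. *Information and Computation* **108**(2) 212–261.

Qi, J., C. Yang. 2026. Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* **8**(1) 171–176.

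Thomä, S., G. Walther, M. Schiffer. 2022. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* **3** 103–128.

## A. Proofs

We use the following case of the minimax theorem (Sion 1958). If $H$ is bi-affine on a product $X\times Y$ of nonempty finite-dimensional convex sets and $Y$ is compact, then $\inf_X\max_YH=\max_Y\inf_XH$.

### Proof of Theorem 1

The inequality $V^\star\le V^{\rm A}$ is immediate, and the upper bound on $V^{\rm A}$ follows from (3) because $f\ge0$. To prove (3), fix $\boldsymbol w$ and omit it from the notation. For a function that is constant on an event $\mathcal E$, we also use $\mathcal E$ as its argument. We write $\nu(\mathcal E)=\sum_{s\in\mathcal E}\nu_s$.

*Step 1: a family of affine rules.* Let $\pi_i(s)=\min_{j\in\mathcal J_i(s)}c_j(s)/B_{ij}(s)$, and let $j_i(s)$ be the smallest minimizer. Both are known at stage $t_i$.

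Let $\mathcal H$ be the convex set of pairs $(\boldsymbol x,\boldsymbol h)$ such that $x_j(s)\ge0$ is known at stage $\sigma_j$, the function $h_i(s,\cdot)$ is affine and known at stage $t_i$, and
$$h_i(s,\boldsymbol z_i)\ge\Big(d_i(s,\boldsymbol z_i)-\sum_jB_{ij}(s)x_j(s)\Big)^+\qquad\forall\boldsymbol z_i\in\mathcal Z_i(s).$$
The right-hand side is known at stage $t_i$, since $B_{ij}=0$ when $\sigma_j>t_i$. Each pair in $\mathcal H$ defines a feasible event-wise affine policy
$$y'_j(s,\boldsymbol z)=x_j(s)+\sum_{i:\,j_i(s)=j}\frac{h_i(s,\boldsymbol z_i)}{B_{ij}(s)}.$$
Its total cost is $f+\boldsymbol c^\top\boldsymbol x+\sum_i\pi_ih_i$. The expectation of this cost is a bi-affine function $H$ of $(\boldsymbol x,\boldsymbol h)$ and $(\boldsymbol\nu(\mathbb P),\boldsymbol\mu(\mathbb P))$.

As $\mathbb P$ ranges over $\mathcal F$, the latter pair ranges over the compact convex set
$$\mathcal M=\Big\{(\boldsymbol\nu,\boldsymbol\mu)\in\mathcal Q\ \Big|\ \boldsymbol\nu\ge\boldsymbol 0,\ \sum_s\nu_s=1,\ \boldsymbol\mu_{i\mathcal E}\in\nu(\mathcal E)\mathcal Z_i(\mathcal E)\ \ \forall i,\mathcal E\Big\}.$$
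Hence the left-hand side of (3) is at most the finite number $\bar V=\inf_{\mathcal H}\max_{\mathcal M}H$.

*Step 2: duality.* By the minimax theorem, some $(\boldsymbol\nu,\boldsymbol\mu)\in\mathcal M$ satisfies $\bar V=\inf_{\mathcal H}H(\cdot\,;\boldsymbol\nu,\boldsymbol\mu)$. Write $\boldsymbol\mu_{i\mathcal E}=\nu(\mathcal E)\boldsymbol m_i(\mathcal E)$ with $\boldsymbol m_i(\mathcal E)\in\mathcal Z_i(\mathcal E)$. Then
$$H=\sum_s\nu_s\Big(f(s)+\boldsymbol c^\top(s)\boldsymbol x(s)+\sum_i\pi_i(s)h_i(s,\boldsymbol m_i(s))\Big).$$

Fix $(i,\mathcal E)$, drop these indices, and write $d(\boldsymbol z)=d^0+\boldsymbol d^\top\boldsymbol z$. The set
$$\mathcal K=\{(a,\boldsymbol\zeta)\mid 0\le a\le1,\ \boldsymbol\zeta\in a\mathcal Z,\ \boldsymbol m-\boldsymbol\zeta\in(1-a)\mathcal Z\}$$
is nonempty, compact and convex. For every real $b$,
$$\inf\{h(\boldsymbol m)\mid h\text{ affine},\ h\ge(d-b)^+\text{ on }\mathcal Z\}=\max_{(a,\boldsymbol\zeta)\in\mathcal K}\big\{a(d^0-b)+\boldsymbol d^\top\boldsymbol\zeta\big\}.\tag{4}$$
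To see this, regard the right-hand side as a function of $\boldsymbol m\in\mathcal Z$. It is the upper boundary of the convex hull of the graphs of $0$ and $d-b$, which is a compact set. It is therefore concave and upper semicontinuous, so it equals the infimum of its affine majorants. These are exactly the functions $h$ on the left.

Use (4), with $b=\sum_jB_{ij}x_j$, to eliminate $\boldsymbol h$. Apply the minimax theorem again, now to $\boldsymbol x\ge\boldsymbol0$ and the product of the sets $\mathcal K$. Write a maximizer as $\boldsymbol\zeta=a\boldsymbol z^+$ and $\boldsymbol m-\boldsymbol\zeta=(1-a)\boldsymbol z^-$. This gives $a_i(s)\in[0,1]$ and $\boldsymbol z_i^\pm(s)\in\mathcal Z_i(s)$, all known at stage $t_i$, with $a_i\boldsymbol z_i^++(1-a_i)\boldsymbol z_i^-=\boldsymbol m_i$ and
$$\bar V=\inf_{\boldsymbol x\ge\boldsymbol 0}\sum_s\nu_s\Big(f+\boldsymbol c^\top\boldsymbol x+\sum_i\pi_ia_i\big(d_i(s,\boldsymbol z_i^+)-\sum_jB_{ij}x_j\big)\Big).$$
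Since $\bar V$ is finite, the coefficient of each variable $x_j(\mathcal E)$ is nonnegative. Thus
$$\sum_{s\in\mathcal E}\nu_s\sum_iB_{ij}(s)\pi_i(s)a_i(s)\le\nu(\mathcal E)c_j(\mathcal E)\qquad\forall j\in[J],\ \mathcal E\in\mathcal C_{\sigma_j},\tag{5}$$
and
$$\bar V=\sum_s\nu_s\Big(f(s)+\sum_i\pi_i(s)a_i(s)\,d_i(s,\boldsymbol z_i^+(s))\Big).\tag{6}$$

*Step 3: the distribution and its multipliers.* Draw $\tilde s\sim\boldsymbol\nu$. Independently of $\tilde s$, draw independent uniform variables $\tilde\xi_i$ on $[0,1]$. Put $\tilde{\boldsymbol z}_i=\boldsymbol z_i^+(\tilde s)$ if $\tilde\xi_i\le a_i(\tilde s)$, and $\tilde{\boldsymbol z}_i=\boldsymbol z_i^-(\tilde s)$ otherwise. The resulting law $\mathbb P^\circ$ has moments $(\boldsymbol\nu,\boldsymbol\mu)$, so it lies in $\mathcal F$.

Below, all data are evaluated at $\tilde s$. Define
$$
\tilde\lambda_i=\pi_i\,\mathbb I\big[\tilde\xi_i\le a_i,\ d_i(\tilde s,\boldsymbol z_i^+)>0\big],\qquad
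\tilde L_j=\frac1{c_j}\sum_{i:\,t_i=\sigma_j}B_{ij}\tilde\lambda_i,\qquad
\tilde M_i=\max\Big\{\kappa+1,\ \max_{j\in\mathcal J_i}\tilde L_j\Big\}.
$$
If $c_j=0$, every term in the sum vanishes by the definition of $\pi_i$, and we set $\tilde L_j=0$.

Whenever $t_i=\sigma_j$ and $B_{ij}>0$, we have $\tilde M_i\ge\tilde L_j$. Therefore
$$\sum_iB_{ij}\frac{\tilde\lambda_i}{\tilde M_i}\le c_j+\frac1{\kappa+1}\sum_{i:\,t_i>\sigma_j}B_{ij}\tilde\lambda_i.$$
Condition on the event of $\mathcal C_{\sigma_j}$ containing $\tilde s$ and on all $\tilde\xi_i$ with $t_i\le\sigma_j$. This determines both $c_j$ and the value of any fully adaptive $y_j$. By independence and (5), the conditional expectation of the last sum is at most $c_j$.

Multiply by $y_j\ge0$, take expectations and sum over $j$. Feasibility of $\boldsymbol y$ then gives
$$\mathbb E\Big[\sum_i\frac{\tilde\lambda_i\,d_i(\tilde s,\tilde{\boldsymbol z}_i)}{\tilde M_i}\Big]\le\mathbb E\Big[\sum_jy_j\sum_iB_{ij}\frac{\tilde\lambda_i}{\tilde M_i}\Big]\le\frac{\kappa+2}{\kappa+1}\,\mathbb E[\boldsymbol c^\top\boldsymbol y].\tag{7}$$

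*Step 4: the size of $\tilde M_i$.* Condition on $\tilde s=s$, where $\nu_s>0$. Then $\tilde L_j$ is a sum of independent variables, each in $[0,1]$ by the definition of $\pi_i$. Its mean is at most $1$ by (5), because the terms with $t_i=\sigma_j$ are constant on events of $\mathcal C_{\sigma_j}$.

Fix $i$, and let $\tilde X_j$ be $\tilde L_j$ without its $i$-th term. Since $\kappa^x\le1+(\kappa-1)x$ on $[0,1]$, independence gives $\mathbb E[\kappa^{\tilde X_j}]\le e^{\kappa-1}$. Since $\kappa\ge e$, we also have $x^+\le\kappa^x/e$ for all real $x$. Hence
$$\mathbb E[(\tilde X_j-\kappa)^+]\le e^{-2}(e/\kappa)^\kappa=e^{-2}/\Delta.$$
Now $\tilde M_i\le\kappa+1+\sum_{j\in\mathcal J_i}(\tilde X_j-\kappa)^+$, and the right-hand side does not depend on $\tilde\xi_i$. Thus
$$\mathbb E[\tilde M_i\mid\tilde s,\tilde\xi_i]\le\kappa+1+e^{-2}.$$

The product $\tilde\lambda_id_i(\tilde s,\tilde{\boldsymbol z}_i)$ is a nonnegative function of $(\tilde s,\tilde\xi_i)$. By Jensen's inequality and (6), the left-hand side of (7) is at least
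$$\frac{\sum_s\nu_s\sum_i\pi_ia_i\,d_i(s,\boldsymbol z_i^+)^+}{\kappa+1+e^{-2}}\ \ge\ \frac{\bar V-\mathbb E[f]}{\kappa+1+e^{-2}}.$$
Finally, $(\kappa+1+e^{-2})(\kappa+2)/(\kappa+1)\le\kappa+2.2$ for $\kappa\ge e$. This proves (3). □

### Proof of Theorem 2

All recourse decisions belong to stage 1, and we identify each column of $\boldsymbol B$ with the set of demands it covers. Let
$$\varphi(\boldsymbol u)=\min\{\boldsymbol1^\top\boldsymbol y\mid\boldsymbol B\boldsymbol y\ge\boldsymbol u,\ \boldsymbol y\ge\boldsymbol0\},$$
so that $V^\star=\sup_{\mathbb P}\mathbb E_{\mathbb P}[\varphi(\tilde{\boldsymbol u})]$. Since $\varphi$ is convex, an affine upper bound on $\{0,1\}^I$ is valid on $[0,1]^I$.

*(i)* For an integer $L\ge2$, put $K=\lceil\ln L\rceil$, $I=KL(L+1)$ and $\theta=KL$. The columns are all $L$-element subsets $G\subseteq[I]$. Then $\varphi(\boldsymbol1_U)\le1+|U|/L$, so $0<V^\star\le1+K$.

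On $\{0,1\}^I$, a rule of the stated form agrees with an affine function, which we also call $\boldsymbol y$. Let the demands be independent Bernoulli variables with mean $1/(L+1)$. This distribution is admissible, and the expected cost under it is $\sum_Gy_G(\boldsymbol1/(L+1))$.

For each $G$, the point $\boldsymbol1/(L+1)$ is the average of the $L+1$ points $\boldsymbol e_i$, $i\in G$, and $\boldsymbol1_{[I]\setminus G}$. Nonnegativity and feasibility give
$$\sum_Gy_G\Big(\frac{\boldsymbol1}{L+1}\Big)\ge\frac1{L+1}\sum_{i\in[I]}\sum_{G\ni i}y_G(\boldsymbol e_i)\ge\frac I{L+1}=KL.$$
The ratio is therefore at least $LK/(K+1)=(1-o(1))L$.

There are at most $(eK(L+1))^L=\exp((1+o(1))L\ln L)$ columns. Given $\Delta$, take the largest $L$ for which this bound is at most $\Delta$. Then $L=(1-o(1))\ln\Delta/\ln\ln\Delta$.

*(ii)* A Label Cover instance consists of a biregular bipartite graph with sides $A$ and $A'$, label sets $\Sigma$ and $\Sigma'$, and a map $g_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. A labeling satisfies the edge if $g_{ab}$ sends the label of $a$ to the label of $b$.

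We use the following result (Arora et al. 1998 and Raz 1998, applied to the regular formulas of Feige 1998). There is a constant $\gamma$ such that, for every fixed integer $L\ge2$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $L^{-3}$ can. This holds even when all degrees and label sets have size at most $L^\gamma$.

Create a demand for each pair $(a,\alpha)\in A\times\Sigma$, and put $\theta=|A|$. A nonempty set of at most $L$ demands is a column if either of the following holds:

- all its members have the same vertex $a$;
- for some $b\in A'$, all its members $(a,\alpha)$ have $a$ adjacent to $b$, and their values $g_{ab}(\alpha)$ are pairwise distinct.

Each demand lies in at least one and at most $L^{O(L)}$ columns. For fixed $L$, the construction takes polynomial time.

Suppose a labeling satisfies all edges. It defines a set $U$ of $|A|$ demands, and no column contains two of them. The point mass at $\boldsymbol1_U$ is admissible, so $V^\star\ge|A|$.

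Suppose instead that at most a fraction $L^{-3}$ of the edges can be satisfied. From any set $U$ of demands, repeatedly remove $L$-element columns contained in it, and call the remainder $U'$. Each vertex of $A$ has fewer than $L$ labels in $U'$. Each $b\in A'$ receives fewer than $L$ distinct values $g_{ab}(\alpha)$ from $U'$.

Let $A_0$ be the set of vertices that occur in $U'$. Give each of them one of its labels in $U'$, and give each $b$ a uniformly random value among those it receives, if any. Every edge at $A_0$ is then satisfied with probability at least $1/L$. By regularity, $|A_0|\le|A|/L^2$, and hence $|U'|\le|A|/L$.

Covering $U'$ by singletons gives $\varphi(\boldsymbol1_U)\le(|U|+|A|)/L$, so $V^\star\le2|A|/L$. The two cases differ by a factor $L/2$. For a given large $\Delta$, we may take $L=\Omega(\ln\Delta/\ln\ln\Delta)$. □

### Proof of Theorem 3

Write $\|\cdot\|_G$ for the $\ell_q$ norm restricted to a set $G$ of coordinates. Put
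$$\delta(\boldsymbol u)=\min_{n\in[N]}\|\boldsymbol u-\hat{\boldsymbol u}_n\|,\qquad \Lambda=\lceil\log_2(2N)\rceil.$$
Throughout, ties are broken by the smallest index.

*Step 1: an encoder.* The encoder reads $u_1,u_2,\dots$ in order. It produces a *record* and an approximating path $\bar{\boldsymbol u}\in\mathcal U$. It runs in phases $k=0,1,\dots$. Phase $k$ has tolerance $r_k=2^k\theta\Lambda^{-1/q}$ and starts with weights $\omega_n=1$ for all $n\in[N]$. A phase is divided into segments of consecutive coordinates, and the weights are fixed within a segment.

At coordinate $i$, let $\eta_i$ be an $\boldsymbol\omega$-weighted median of $\hat u_{1i},\dots,\hat u_{Ni}$. Let $G$ be the current segment up to and including $i$.

- If $\|\boldsymbol u-\boldsymbol\eta\|_G\le r_k$, output $\bar u_i=\eta_i$.
- Otherwise, close the segment. Choose $n^\circ$ minimizing $\|\boldsymbol u-\hat{\boldsymbol u}_n\|_G$, append $(i,n^\circ)$ to the record, and output $\bar u_i=\hat u_{n^\circ i}$. Halve $\omega_n$ for every $n$ with $\|\hat{\boldsymbol u}_n-\hat{\boldsymbol u}_{n^\circ}\|_G>r_k/8$.

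A phase is *completed* after $13\Lambda$ closed segments, and the next one then begins.

The record entries with first component at most $i$ depend only on $u_1,\dots,u_i$. These entries also determine $\bar u_i$, because the weight updates use only the record and the samples.

*Step 2: a completed phase implies distance from all samples.* Fix $n$. Call a closed segment $G$ of phase $k$ *bad* if $\|\boldsymbol u-\hat{\boldsymbol u}_n\|_G>r_k/16$.

If $\omega_n$ is halved at $G$, then $G$ is bad, because $\|\hat{\boldsymbol u}_n-\hat{\boldsymbol u}_{n^\circ}\|_G\le2\|\boldsymbol u-\hat{\boldsymbol u}_n\|_G$.

We claim that $G$ is also bad if the halved samples carry less than a quarter of the total weight. For each $i\in G$, the median property implies that the samples $n'$ with
$$|\hat u_{n'i}-\hat u_{n^\circ i}|\ge|\eta_i-\hat u_{n^\circ i}|$$
carry at least half of the weight. Those among them that are not halved thus carry at least a quarter. Taking $q$-th powers and summing over $i\in G$ gives
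$$\tfrac14\|\boldsymbol\eta-\hat{\boldsymbol u}_{n^\circ}\|_G^q\le\frac{\sum_{n'\text{ not halved}}\omega_{n'}\|\hat{\boldsymbol u}_{n'}-\hat{\boldsymbol u}_{n^\circ}\|_G^q}{\sum_{n'}\omega_{n'}}\le(r_k/8)^q.$$
Hence $\|\boldsymbol\eta-\hat{\boldsymbol u}_{n^\circ}\|_G\le r_k/2$. Since $\|\boldsymbol u-\boldsymbol\eta\|_G>r_k$, we obtain $\|\boldsymbol u-\hat{\boldsymbol u}_n\|_G\ge\|\boldsymbol u-\hat{\boldsymbol u}_{n^\circ}\|_G>r_k/2$. This proves the claim.

Suppose a completed phase has $b$ bad segments. Every other segment multiplies the total weight by at most $7/8$. At the end of the phase, therefore,
$$2^{-b}\le\omega_n\le N(7/8)^{13\Lambda-b}\le2^{\Lambda-(13\Lambda-b)/6}.$$
This gives $b\ge\Lambda$. The bad segments are disjoint, so $\|\boldsymbol u-\hat{\boldsymbol u}_n\|>\Lambda^{1/q}r_k/16=2^k\theta/16$. This holds for every $n$. If $K$ is the number of completed phases, it follows that
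$$2^K\theta\le\max\{\theta,\ 32\,\delta(\boldsymbol u)\}.\tag{8}$$
Since $\delta(\boldsymbol u)\le D\theta$, the record has at most $13\Lambda\log_2(64D)$ entries.

*Step 3: accuracy.* Let $n$ attain $\delta(\boldsymbol u)$. On each segment $G$, including a final unclosed one,
$$\|\boldsymbol u-\bar{\boldsymbol u}\|_G^q\le r_k^q+\|\boldsymbol u-\hat{\boldsymbol u}_n\|_G^q.$$
The first term bounds the coordinates that did not close the segment. The second bounds the closing coordinate, by the choice of $n^\circ$.

Each of the phases $0,\dots,K$ has at most $13\Lambda$ segments. Summing gives $\|\boldsymbol u-\bar{\boldsymbol u}\|^q\le26(2^K\theta)^q+\delta(\boldsymbol u)^q$. By (8),
$$\|\boldsymbol u-\bar{\boldsymbol u}\|\le26\,\theta+833\,\delta(\boldsymbol u).$$
Every $\mathbb P\in\mathcal G(\theta)$ has $\mathbb E_{\mathbb P}[\delta(\tilde{\boldsymbol u})^p]\le\theta^p$. Consequently,
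$$\big(\mathbb E_{\mathbb P}\|\tilde{\boldsymbol u}-\bar{\boldsymbol u}\|^p\big)^{1/p}\le859\,\theta\qquad\forall\,\mathbb P\in\mathcal G(\theta).\tag{9}$$

*Step 4: the representation.* Define the *level* $\ell_i$ as the smallest number in $\{\theta,2\theta,4\theta,\dots\}$ that is at least $\|\boldsymbol u-\bar{\boldsymbol u}\|_{[i]}$. Levels are nondecreasing in $i$ and at most $2^{\lceil\log_2D\rceil}\theta$.

A scenario is a pair consisting of:

- any list of at most $13\Lambda\log_2(64D)$ entries $(i,n)$ with strictly increasing $i$;
- any nondecreasing sequence of $I$ levels in the above range.

The list determines a path $\bar{\boldsymbol u}(s)\in\mathcal U$ by the rules of Step 1, with segments closed at the listed coordinates. The number of scenarios satisfies
$$S\le(IN+1)^{13\Lambda\log_2(64D)}(I+1)^{\lceil\log_2D\rceil},$$
which is the claimed bound. Two scenarios belong to the same event of $\mathcal C_t$ if their entries and levels agree for all coordinates with $t_i\le t$. Then $\bar u_i(s)$ and $\ell_i(s)$ are known at stage $t_i$.

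Put $R=860\theta$. Let $\mathcal F$ have the supports
$$\mathcal Z_i(s)=\big\{(u_i,v_i)\ \big|\ u_i\in\mathcal U_i,\ \ \ell_i(s)^{p-q}|u_i-\bar u_i(s)|^q\le v_i\le D^q\theta^p\big\}$$
and the constraints
$$W_p\Big(\sum_s\nu_s\delta_{\bar{\boldsymbol u}(s)},\hat{\mathbb P}\Big)\le R,\qquad\sum_s\nu_s\ell_I(s)^p\le(2R)^p,\qquad\mathbb E\Big[\sum_i\tilde v_i\Big]\le\frac qpR^p.\tag{10}$$
The first constraint is a linear system in $SN$ transport variables. Thus (10) is polyhedral in $(\boldsymbol\nu,\boldsymbol\mu)$, and $\mathcal F$ has the form (2).

Map $\boldsymbol u$ to its record and levels, and set $v_i(\boldsymbol u)=\ell_i^{p-q}|u_i-\bar u_i|^q$. Property (a) holds by construction.

For (b), the first constraint in (10) follows from (9) and the triangle inequality. The second follows from (9) and $\ell_I\le\theta+2\|\boldsymbol u-\bar{\boldsymbol u}\|$. For the third, let $A_0=0$ and $A_i=\|\boldsymbol u-\bar{\boldsymbol u}\|_{[i]}^q\le\ell_i^q$. Since $p\le q$,
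$$\sum_iv_i=\sum_i\ell_i^{p-q}(A_i-A_{i-1})\le\int_0^{A_I}x^{p/q-1}\,dx=\frac qp\|\boldsymbol u-\bar{\boldsymbol u}\|^p,$$
and (9) applies again. In particular, $\mathcal F$ is nonempty.

For (c), every point of the support satisfies $\|\boldsymbol u-\bar{\boldsymbol u}(s)\|^q\le\ell_I^{q-p}\sum_iv_i$. Distinguishing whether $\|\boldsymbol u-\bar{\boldsymbol u}(s)\|$ exceeds $\ell_I$ gives
$$\|\boldsymbol u-\bar{\boldsymbol u}(s)\|^p\le\ell_I^p+\sum_iv_i.$$
By (10), the expectation of the right-hand side is at most $(2^p+q/p)R^p\le((q+2)R)^p$. Together with the first constraint in (10), this places the $\boldsymbol u$-marginal within $(q+3)R$ of $\hat{\mathbb P}$.

If $T=1$, let $\bar{\boldsymbol u}$ be the nearest sample and use the level $\ell_I$ for all coordinates. Then (9) and the verification of (a)–(c) remain valid, with $N(\lceil\log_2D\rceil+1)$ scenarios. □

### Proof of Theorem 4

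Let $\theta=1$, $T=K+1$, and $g_t=N(17C)^t$ for $t\ge0$. Stage $t\in[T]$ reveals a vector in $[0,g_t]^N$, and sample $n$ takes the value $g_t\boldsymbol e_n$ there. The diameter is at most $2Ng_{K+1}$, as required.

For a word $(n_1,\dots,n_k)\in[N]^k$ with $k\le K$, define its path to follow sample $n_t$ at each stage $t\le k$ and sample $n_k$ afterwards. The distance from this path to $\hat{\boldsymbol u}_{n_k}$ is at most $2\sum_{1\le t<k}g_t\le4g_{k-1}$.

Suppose an observable representation has fewer than $N^K$ scenarios. Then the paths of two different words of length $K$ are mapped to the same scenario. Let $k$ be the first position at which the words differ, with letters $n\ne n'$. Truncate both words after position $k$, and call the resulting paths $\boldsymbol u$ and $\boldsymbol u'$. By (a), they are mapped into the same event $\mathcal E\in\mathcal C_k$.

Put $\varepsilon=(8g_{k-1})^{-p}\le1/N$. Starting from $\hat{\mathbb P}$, move mass $\varepsilon$ from $\hat{\boldsymbol u}_n$ to $\boldsymbol u$, and mass $\varepsilon$ from $\hat{\boldsymbol u}_{n'}$ to $\boldsymbol u'$. The transport cost is at most $2\varepsilon(4g_{k-1})^p\le1$. By (b), the encoded distribution $\mathbb P$ lies in $\mathcal F$.

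Define $\mathbb P'$ by drawing from $\mathbb P$ and then independently redrawing the stage-$k$ blocks, jointly, from their conditional law given the stage-$k$ event. This preserves the supports, $\boldsymbol\nu$ and $\boldsymbol\mu$. Hence $\mathbb P'\in\mathcal F$.

Given $\mathcal E$, one of the stage-$k$ values $g_k\boldsymbol e_n$ and $g_k\boldsymbol e_{n'}$ has probability at most $1/2$, say the first. With probability at least $\varepsilon/2$, the original draw is $\boldsymbol u$ and its stage-$k$ value is replaced by $g_k\boldsymbol e_{n''}$ for some $n''\ne n$. The new path differs from sample $n$ at stage $k$ and from every other sample at stage $k+1$. It is therefore at distance at least $g_k$ from all samples.

The Wasserstein distance between the $\boldsymbol u$-marginal of $\mathbb P'$ and $\hat{\mathbb P}$ is thus at least
$$(\varepsilon/2)^{1/p}g_k\ge\frac{g_k}{16g_{k-1}}>C,$$
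which contradicts (c). □

### Proof of Theorem 5

Take a feasible solution of the event-wise affine model and substitute $s(\boldsymbol u)$ and $\boldsymbol v(\boldsymbol u)$. By (a), the resulting policy is non-anticipative and feasible on all of $\mathcal U$. By (b), its worst-case expected cost over $\mathcal G(\theta)$ is at most the objective value of the solution. Hence $V_W(\theta)\le V^{\rm A}$.

Conversely, a feasible policy for the Wasserstein problem is a fully adaptive policy for $\mathcal F$ that ignores $s$ and $\boldsymbol v$. By (c), $V^\star\le V_W(C\theta)$ with $C=860(q+3)$.

If $\mathbb P\in\mathcal G(C\theta)$, then $C^{-p}\mathbb P+(1-C^{-p})\hat{\mathbb P}\in\mathcal G(\theta)$. Since costs are nonnegative, this gives $V_W(C\theta)\le C^pV_W(\theta)$. Theorem 1 now yields
$$V^{\rm A}\le\rho(\Delta)V^\star\le C^p\rho(\Delta)V_W(\theta).\qquad\square$$

### Proof of Proposition 2

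Let $\boldsymbol y$ be non-anticipative in $\boldsymbol u$. Then $s\mapsto\boldsymbol y(\bar{\boldsymbol u}(s))$ is an event-wise static policy, because $\bar u_i(s)$ is known at stage $t_i$. By the definition of $\mathcal P$, its objective value is at most the worst-case expected cost of $\boldsymbol y$ over $\mathcal G(860\theta)$. This proves the first claim.

For the second claim, let $\mathbb P\in\mathcal G(\theta)$. By (b) and (10), the law of $s(\tilde{\boldsymbol u})$ lies in $\mathcal P$. By (9), replacing $\bar{\boldsymbol u}(s(\tilde{\boldsymbol u}))$ by $\tilde{\boldsymbol u}$ in the second argument of $g$ changes the expectation by at most $859\,\Gamma\theta$. □
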